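# Converting bosonic and fermionic Gaussian states into qudits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tomography of an $m$-mode Gaussian state takes as many copies as tomography of an $m$-level system. We explain this by constructing channels between the two kinds of samples. For $n\ge Cm$, one can turn $n$ copies of any fermionic Gaussian state, with exponentially small error, into $\Theta(nm)$ copies of the $2m$-level state proportional to its two-point matrix. The same holds for bosons, without an energy bound, for the centred two-point matrix in a frame that the protocol finds.

The conversion can be reversed at constant rate for centred states that are pure, or uniformly mixed in every mode. For number-conserving states with occupations at most $r<1$, bosons, fermions and qudits are fully equivalent: every learning or testing problem has the same sample complexity in all three models, up to constant factors and an additive $O(m)$.

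Two consequences hold for the full class of Gaussian states of either kind. Estimating the entropy to error $\varepsilon$ takes $\Theta(m^2/(\varepsilon\log^2m))$ copies, for large $m$ and $\log^4m/m\le\varepsilon\le1$. Deciding whether a Gaussian state equals a given one or is $\varepsilon$-far from it takes $\Theta(m/\varepsilon^2)$ copies in the worst case, for small $\varepsilon$.

## 1 Introduction

How many copies of an unknown state does it take to answer a question about it? For a $d$-level system, or qudit, sharp answers are known for tomography [OW16, PSTW25], certification [OW15, BOW19] and entropy estimation [CGW26, Wan26]. Applied directly to Gaussian states these answers say little, because the Hilbert space of $m$ modes has dimension $2^m$ or is infinite-dimensional.

Chen, Fanizza, Girardi, Lami, Mele, Walter and Witteveen [CFG+26] proved that Gaussian tomography takes $\Theta((m^2+\log\delta^{-1})/\varepsilon^2)$ copies. They pointed out that this is the qudit formula with $m$ in place of $d$. Their proof rebuilds the qudit protocol for each kind of particle. They left other estimation problems open, including upper and lower bounds for the entropy.

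We show that the formulas agree because the samples themselves can be converted into each other.

**Theorem (Main result).** *Let $n\ge Cm$. The following conversions are achieved, to trace distance $e^{-cn}$, by channels that do not depend on the unknown state.*

1. *From $n$ copies of any $m$-mode Gaussian state one obtains $\Theta(nm)$ copies of a $2m$-level state proportional to its centred two-point matrix. For bosons this matrix is written in a frame found by the protocol, and no energy bound is needed.*
2. *From these qudits one recovers $\Theta(n)$ copies of the centred Gaussian state, if it is promised to be pure, or if all its normal modes are promised to be a fixed distance from pure.*
3. *For occupation matrices $Y\le rI$ with $r<1$, there are three resources: the number-conserving bosonic Gaussian state, the number-conserving fermionic Gaussian state, and $\mathrm{Poisson}(\operatorname{tr}Y)$ qudits in the state $Y/\operatorname{tr}Y$. From $n$ copies of any one of them one obtains $\Theta(n)$ copies of any other.*

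*The constants depend only on the distance in item 2 and on $r$.*

The precise statements are Theorems 2.2, 3.1 and 3.2. Item 1 carries qudit algorithms over to Gaussian states. For example, Gaussian accuracy $\varepsilon$ corresponds to qudit accuracy $\varepsilon/\sqrt m$. Qudit tomography at this accuracy needs $O(m^3/\varepsilon^2)$ qudits, and $O(m^2/\varepsilon^2)$ Gaussian copies supply them.

The reverse conversions carry lower bounds over. Combining both directions, we determine the sample complexity of entropy estimation (Theorem 4.1) and certification (Theorem 4.2). Our results concern the number of copies. We make no claim about circuit size.

### 1.1 High-level overview and challenges

A Gaussian state can hold $\Theta(m)$ particles, but exchange statistics correlates them. Independent qudits must be extracted without knowing the state. Estimating the state and preparing new copies does not work, since $O(m)$ copies are far too few for tomography. The proof has three steps.

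1. **Reduce to positivity.** After random purification, the three models become families of vectors indexed by a matrix $Z$. Their inner products are $\det f(Z^\dagger Z')$, with $f(x)$ equal to $e^{nx}$, $(1-x)^{-n}$ or $(1+x)^n$. One family converts exactly into another if the quotient of the two functions has nonnegative Schur coefficients.
2. **Prove positivity in a box.** The relevant quotients, such as $e^{nx}(1-x)^k$, have negative coefficients. We show that nonnegativity is needed only for Young diagrams inside a box. There we write each coefficient as a Wishart average, which Gauss quadrature turns into a sum of nonnegative terms.
3. **Remove squeezing and pairing.** Two copies of any centred Gaussian state yield one number-conserving state on $2m$ modes, whose occupation matrix is the original two-point matrix in a chosen frame.

### 1.2 Related work

| Problem | Previously, to our knowledge | This work |
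|---|---|---|
| Gaussian–qudit reductions | near the vacuum, $O(1)$ particles per copy | $\Theta(m)$ qudits per copy |
| Entropy estimation | posed in [CFG+26] | $\Theta(m^2/(\varepsilon\log^2m))$ |
| Certification of general mixed Gaussian states | $O(m^2/\varepsilon^2)$, by tomography | $\Theta(m/\varepsilon^2)$ |

*Table 1. The ranges of $\varepsilon$ are those of Theorems 4.1 and 4.2.*

The closest earlier reductions are those of Chen, Mele, Mele and Preskill [CMMP26] and Rubin [Rub26a, Rub26b]. They encode a qudit in a number-conserving Gaussian state near the vacuum, and deduce tomography bounds for measurements on few copies. Rubin [Rub26c] also relates heterodyne detection on Howe blocks to qudit estimators, and gives energy-independent preliminary estimates. Certification of pure fermionic targets is studied in [DPSC26].

Local asymptotic normality [KG09] is a different link between the two settings. It relates qudits of fixed dimension, asymptotically, to displacements of $\Theta(d^2)$ modes. Linear-rate conversion between unknown qubit states is studied in [KM26].

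Random purification comes from [TWZ25, PSTW25], and we use its general form from [CFG+26]. The use of Gram matrices to decide exact convertibility of pure states is standard [CJW04]. Our distributions on Young diagrams are Schur measures [Oko01]. The applications use the qudit results of [CGW26, Wan26, BOW19, OW15, OW16] as black boxes.

### 1.3 Organization of the paper

Section 2 states the results for number-conserving states, Section 3 those for arbitrary Gaussian states, and Section 4 the applications. Section 5 lists open questions. The proofs are in Appendices A–E.

## 2 Result: Equivalence of number-conserving Gaussian states and qudits

Let $Y\ge0$ be an $m\times m$ matrix. Write $\mathsf B(Y)$ and, if $Y\le I$, $\mathsf F(Y)$ for the number-conserving bosonic and fermionic Gaussian states with $\langle a_k^\dagger a_j\rangle=Y_{jk}$. Their counterpart for distinguishable particles is
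$$\mathsf Q(Y)=e^{-\operatorname{tr}Y}\bigoplus_{N\ge0}\frac{Y^{\otimes N}}{N!}.$$
It consists of $\mathrm{Poisson}(\operatorname{tr}Y)$ copies of the qudit state $Y/\operatorname{tr}Y$.

Let $\alpha_\theta$ and $\beta_\theta$ be two families with a common unknown parameter. We say that $\alpha$ *converts to $\beta$ at rate $R$* if there are $c,C>0$ with the following property. For all $m$ and $n\ge Cm$, some channel $\mathcal E$ satisfies
$$\tfrac12\big\|\mathcal E[\alpha_\theta^{\otimes n}]-\beta_\theta^{\otimes\lfloor Rn\rfloor}\big\|_1\le e^{-cn}\qquad\text{for all }\theta .$$
We write $\alpha\to\beta$ if this holds for some $R>0$, and $\alpha\Rightarrow\beta$ if it holds for every $R\in(0,1)$. Both relations are transitive. Constants never depend on $m$.

**Theorem 2.1 (Conversions at unit rate).** *On the set of all $Y\ge0$,*
$$\mathsf Q(Y)\Rightarrow\mathsf B(Y)\Rightarrow\mathsf Q\Big(\frac Y{1+Y}\Big),\qquad \mathsf Q(Y)\Rightarrow\mathsf F\Big(\frac Y{1+Y}\Big).$$
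*On the set of all $0\le Y\le I$, we have $\mathsf F(Y)\Rightarrow\mathsf Q(Y)$. None of these four conversions is possible at a rate above $1$.*

In particular, thermal free bosons with an unknown one-particle Hamiltonian $h>0$ can be turned into a Boltzmann gas $\mathsf Q(e^{-h})$. That gas can in turn be made into thermal free fermions with the same $h$. When $n\gg m$, almost no copies are lost.

**Theorem 2.2 (Equivalence).** *Fix $R<\infty$ and $r<1$. Then $\mathsf B(Y)\leftrightarrow\mathsf Q(Y)$ on $0\le Y\le RI$, and $\mathsf F(Y)\leftrightarrow\mathsf Q(Y)$ on $0\le Y\le rI$.*

A *problem* consists of a set of matrices $Y$ and, for each of them, a set of acceptable answers. Let $n_\alpha(\delta)$ be the number of copies of $\alpha(Y)$ needed to solve it with failure probability $\delta$. Composing an algorithm with a conversion gives the following.

**Corollary 2.3.** *For every problem on matrices $0\le Y\le rI$ and all $\alpha,\beta\in\{\mathsf B,\mathsf F,\mathsf Q\}$,*
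$$n_\alpha(2\delta)\le C_r\big(n_\beta(\delta)+m+\log\delta^{-1}\big).$$

The condition $n\ge Cm$ in Theorem 2.2 cannot be dropped (Remark B.2).

## 3 Result: From arbitrary Gaussian states to qudits

Let $r_1,\dots,r_{2m}$ be quadratures with $[r_j,r_k]=i\Omega_{jk}$, or Majorana operators with $\{r_j,r_k\}=\delta_{jk}$. A centred Gaussian state $\rho$ is determined by its *two-point matrix*
$$G_{jk}=\operatorname{tr}[\rho\,r_kr_j],\qquad G\ge0 .$$
For fermions, $G+\bar G=I$ and $\operatorname{tr}G=m$. For bosons, $G=(V-i\Omega)/2$, where $V$ is the covariance matrix. A balanced beam splitter makes one centred bosonic copy from two displaced ones.

We write $\operatorname{Fid}(\rho,\rho')=\|\sqrt\rho\sqrt{\rho'}\|_1$ for the fidelity and $P=\sqrt{1-\operatorname{Fid}^2}$ for the purified distance. The Bures distance between positive semidefinite matrices is
$$D(A,A')=\min\{\|Z-Z'\|_2:\ ZZ^\dagger=A,\ Z'Z'^\dagger=A'\}.$$

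**Theorem 3.1 (Fermions).** *Fix $\eta,\kappa>0$.*

1. *For $n\ge C_\eta m$, there is a channel that maps $n$ copies of any fermionic Gaussian state to $\lfloor(1-\eta)nm/2\rfloor$ copies of $G/m$, with error $e^{-c_\eta n}$. For $m\ge2$ the constant $1/2$ is optimal.*
2. *Any two such states satisfy $P(\rho,\rho')\le2D(G,G')$.*
3. *Conversely, $\mathsf Q(G)\Rightarrow\rho\otimes\rho$ on pure states, and $\mathsf Q(G)\to\rho$ on states with $G\ge\kappa I$.*

For bosons, a *frame* is a known covariance matrix $V_0$. We say that it *fits* $\rho$ if $V_0/2\le V\le2V_0$, and we put
$$M=V_0^{-1/2}GV_0^{-1/2}.$$
If the frame fits, then $M\le2I$ and $m/2\le\operatorname{tr}M\le2m$. So $\mathsf Q(M)$ holds $\Theta(m)$ qudits on average.

**Theorem 3.2 (Bosons).** *Fix $\kappa>0$. The following hold for centred Gaussian states, with constants independent of $V_0$ and of the energy.*

1. *For $n\ge Cm$, a measurement on $n$ copies of any such state returns a fitting frame with probability at least $1-e^{-cn}$. On the states fitted by $V_0$, we have $\rho\to\mathsf Q(M)$.*
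2. *Any two states fitted by $V_0$ satisfy $P(\rho,\rho')\le4D(M,M')$.*
3. *Conversely, $\mathsf Q(M)\to\rho$ on the pure states fitted by $V_0$. The same holds on the states fitted by $V_0$ that have $G\ge\kappa V$.*

The condition $G\ge\kappa V$ says that all symplectic eigenvalues are at least $1/(1-2\kappa)$.

## 4 Result: Optimal entropy estimation and certification

In this section the success probability is $2/3$. Both theorems hold for fermions, and for bosons with arbitrary mean, squeezing and energy.

**Theorem 4.1 (Entropy).** *Let $m$ be sufficiently large and $\log^4m/m\le\varepsilon\le1$. Estimating the von Neumann entropy of an unknown $m$-mode Gaussian state to additive error $\varepsilon$ takes*
$$\Theta\Big(\frac{m^2}{\varepsilon\log^2m}\Big)$$
*copies. The lower bound already holds for number-conserving states.*

At constant accuracy, the entropy is therefore cheaper than tomography by a factor of order $\log^2m$, and by no more.

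**Theorem 4.2 (Certification).** *Let $\rho_0$ be a known Gaussian state, $\rho$ an unknown Gaussian state, and $0<\varepsilon<1$. Then $O(m/\varepsilon^2)$ copies suffice to distinguish $\rho=\rho_0$ from $P(\rho,\rho_0)\ge\varepsilon$. For $m\ge2$ and $\varepsilon$ below an absolute constant, some $\rho_0$ requires $\Omega(m/\varepsilon^2)$ copies, even with trace distance in place of $P$.*

## 5 Discussion and open questions

Questions about bounded number-conserving Gaussian states can now be answered by studying qudits, and qudit algorithms apply to all Gaussian states. Three questions remain.

First, our converses do not cover squeezed or paired states that are mixed but have nearly pure modes. We expect that some restriction is necessary there, but have not proved this.

Second, Corollary 2.3 says nothing about problems that need only $o(m)$ copies.

Third, for fermions the normal-mode occupations can be read from the spectrum of the qudit, so qudit spectrum estimators apply directly. For squeezed bosons they are generalized eigenvalues with respect to an indefinite form. We handle this for the entropy, but leave optimal estimation of the whole symplectic spectrum open.

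## A Common structure of the three models

Throughout, $\Gamma$ denotes a matrix of independent standard complex Gaussian entries. We use a standard bound, which also holds for real entries [Ver18, Theorem 4.6.1]. For $p\le q$, all singular values of a $p\times q$ Gaussian matrix lie within $C\sqrt p+u$ of $\sqrt q$, except with probability $2e^{-cu^2}$.

### A.1 Purification

Let $\pi_\lambda$ be the polynomial representation of $\mathrm{GL}(m)$ on $\mathcal V_\lambda$, with character $s_\lambda$. For a power series $f$ with $f(0)=1$, define coefficients $f_\lambda$ by
$$\det f(X)=\sum_\lambda f_\lambda\,s_\lambda(X).$$
They do not depend on the size of $X$. We need two identities [Mac95, Chapter I]:
$$(gh)_\nu=\sum_{\mu,\tau}c^\nu_{\mu\tau}\,g_\mu h_\tau,\qquad f_\lambda=\big(1/f(-x)\big)_{\lambda'}.\tag{A.1}$$
Here $\lambda'$ is the transposed diagram. The Littlewood–Richardson coefficient $c^\nu_{\mu\tau}$ vanishes unless
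$$\max(\mu_1,\tau_1)\le\nu_1\le\mu_1+\tau_1.\tag{A.2}$$

Parametrize the three models by a matrix $X\ge0$ as in the following table, with $X<I$ for bosons. In the last column, $Z$ is an $m\times m$ matrix and $T_Z=\binom ZI$ is a $2m\times m$ matrix.

| Model | $Y$ | $f(x)$ for $n$ copies | Associated vector |
|---|---|---|---|
| $\mathsf Q$ | $X$ | $e^{nx}$ | the coherent state $\exp(\sqrt n\sum Z_{ij}a_{ij}^\dagger)\lvert0\rangle$ |
| $\mathsf B$ | $X/(1-X)$ | $(1-x)^{-n}$ | $n$ copies of $\exp(\sum Z_{ij}a_i^\dagger b_j^\dagger)\lvert0\rangle$ |
| $\mathsf F$ | $X/(1+X)$ | $(1+x)^n$ | $n$ copies of the wedge product of the columns of $T_Z$ |

The following operations on $\mathsf Q$ are exact.

- *Merging.* Shuffling the particles together maps $\mathsf Q(Y)\otimes\mathsf Q(Y')$ to $\mathsf Q(Y+Y')$. Dealing them out at random maps $\mathsf Q(nY)$ to $\mathsf Q(Y)^{\otimes n}$. We identify these last two states.
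- *Thinning.* For $\|K\|\le1$, apply the Kraus operator $K$ to each particle and discard the failures. This maps $\mathsf Q(Y)$ to $\mathsf Q(KYK^\dagger)$. Hence $\mathsf Q(Y)\to\mathsf Q(KYK^\dagger)$ for every known $K$ of bounded norm.

The states $\mathsf B(Y)$ and $\mathsf F(Y)$ are proportional to $\bigoplus_k\operatorname{Sym}^kX$ and $\bigoplus_k\bigwedge^kX$. By Howe duality and Schur–Weyl duality, $n$ copies of each model therefore equal
$$\frac1{\det f(X)}\bigoplus_\lambda f_\lambda\,\pi_\lambda(X),\tag{A.3}$$
up to maximally mixed multiplicity spaces, which can be discarded and restored.

Regard $\pi_\lambda(Z)$ as a vector in $\mathcal V_\lambda\otimes\mathcal V_\lambda^*$ and define
$$\Psi_f(Z)=\bigoplus_\lambda\sqrt{f_\lambda}\,\pi_\lambda(Z),\qquad\text{so that}\quad\langle\Psi_f(Z),\Psi_f(Z')\rangle=\det f(Z^\dagger Z').$$
The vectors in the table have the same inner products. Each is thus related to $\Psi_f(Z)$ by an isometry that does not depend on $Z$. When we treat these vectors as states, we normalize them.

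**Lemma A.1 (Random purification; cf. [CFG+26, Appendices B and E]).** *One channel maps (A.3) to the mixture of the states $\Psi_f(X^{1/2}U)$ over Haar-random $U\in\mathrm U(m)$. Another maps $\Psi_f(Z)$ to (A.3) with $X=ZZ^\dagger$.*

*Proof.* The first channel appends the maximally mixed state on $\mathcal V_\lambda^*$. Schur orthogonality identifies the result with the mixture. The second channel measures $\lambda$ and discards $\mathcal V_\lambda^*$. ∎

So it suffices to convert the vectors $\Psi_f(Z)$. The lemma also gives an estimator. Purifying $\mathsf Q(Y)^{\otimes n}$ and heterodyning the coherent state returns
$$\hat Z=Z+\Gamma/\sqrt n,\qquad ZZ^\dagger=Y.\tag{A.4}$$

### A.2 The size of the Young diagram

**Lemma A.2.** *Fix $a,\eta>0$ and let $n\ge Cm$. Measure $\lambda$ on $n$ copies of $\mathsf Q(Y)$, $\mathsf B(Y)$ or $\mathsf F(Y)$, where $Y\le aI$. Then $\Pr[\lambda_1>(a+\eta)n]\le e^{-cn}$. For $\mathsf Q(I)$, also $\Pr[\lambda_m<(1-\eta)n]\le e^{-cn}$.*

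*Proof.* Let $N_v$ count the particles in mode $v$, summed over the copies. By Schur's lemma, the average of $e^{sN_v}$ over uniform unit vectors $v$ acts on $\mathcal V_\lambda$ as a scalar $A_\lambda(s)$. Evaluating it on the highest weight vector and applying Jensen's inequality gives
$$A_\lambda(s)\ge\mathbf E_v\exp\Big(s\sum_i\lambda_i|v_i|^2\Big).$$
We have $\Pr[|v_i|^2\ge1-\xi]=\xi^{m-1}$. So for $s>0$,
$$A_\lambda(s)\ge\xi^me^{s(1-\xi)\lambda_1},\qquad A_\lambda(-s)\ge\xi^me^{-s(\lambda_m+\xi\lambda_1)}.$$

On the other hand, $N_v$ is a sum of $n$ independent Poisson, geometric or Bernoulli variables of mean $\langle v,Yv\rangle$. Thus $\mathbf E A_\lambda(s)\le e^{n(as+C_as^2)}$ for small $s$. For $\mathsf Q(I)$ we also have $\mathbf EA_\lambda(-s)\le e^{n(s^2-s)}$. Markov's inequality gives, respectively,
$$\Pr[\lambda_1>(a+\eta)n]\le\xi^{-m}e^{-ns(\eta-\xi(a+\eta)-C_as)},$$
$$\Pr[\lambda_m<(1-\eta)n,\ \lambda_1\le2n]\le\xi^{-m}e^{-ns(\eta-2\xi-s)}.$$
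Take $s$ and $\xi$ small, and then $C$ large. ∎

## B Conversions at unit rate

Fix $\eta>0$ and put $n'=\lfloor(1-\eta)n\rfloor$. For a projector $\Pi$, the state $\mathsf F(\Pi)$ is the Slater determinant of its range.

**Lemma B.1.** *Let $\Pi$ be an unknown projector on $\mathbb C^d$ of known rank $k$.*

1. *$\mathsf F(\Pi)\Rightarrow\mathsf Q(\Pi)$.*
2. *$\mathsf Q(Y)\Rightarrow\mathsf F(\Pi)$ on the set of all $Y\ge\Pi$ that have the same range as $\Pi$.*

*Proof.* Both channels will be $\mathrm U(d)$-covariant. We may therefore take the range of $\Pi$ to be $E=\operatorname{span}(e_1,\dots,e_k)$.

Let $\mathcal V_\lambda(E)$ be the range of the projector $\pi_\lambda(\Pi)$. It is an irreducible $\mathrm{GL}(E)$-module, spanned by the weight vectors whose weights vanish beyond coordinate $k$. The state $\mathsf F(\Pi)^{\otimes n}$ is the highest weight vector of the component $\mathcal V_{(n^k)}$ of $(\bigwedge^k\mathbb C^d)^{\otimes n}$.

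(1) Sample $\lambda$ from its law under $\mathsf Q(n'\Pi)$, which does not depend on $\Pi$. By Lemma A.2, $\lambda_1\le n$ except with probability $e^{-cn}$.

Let $\lambda^c=(n-\lambda_k,\dots,n-\lambda_1)$. Since $c^{(n^k)}_{\lambda\lambda^c}=1$, there is an equivariant isometry $\mathcal V_{(n^k)}\to\mathcal V_\lambda\otimes\mathcal V_{\lambda^c}$. Apply it to the input. The image has weight $(n^k)$, so it lies in $\mathcal V_\lambda(E)\otimes\mathcal V_{\lambda^c}(E)$. It is also $\mathrm{SU}(E)$-invariant. Its first marginal is therefore maximally mixed on $\mathcal V_\lambda(E)$, and this is the $\lambda$-block of $\mathsf Q(n'\Pi)$.

(2) Measure $\lambda$, which leaves a state on $\mathcal V_\lambda(E)$. If $\lambda_k\ge n'$, apply the equivariant isometry
$$\mathcal V_\lambda\to\mathcal V_{(n'^k)}\otimes\mathcal V_{\lambda-(n'^k)}$$
that sends the highest weight vector to the product of the highest weight vectors. The space $\mathcal V_\lambda(E)$ is spanned by the $\mathrm{GL}(E)$-orbit of that vector, and $\mathrm{GL}(E)$ preserves the highest weight line of $\mathcal V_{(n'^k)}$. So the first factor holds exactly $\mathsf F(\Pi)^{\otimes n'}$.

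It remains to bound $\Pr[\lambda_k<n']$. The diagram $\lambda$ is distributed as the RSK shape of a random word on $k$ letters [OW15]. Letter $i$ occurs with Poisson intensity $ny_i$, where the $y_i\ge1$ are the nonzero eigenvalues of $Y$.

By Greene's theorem [Gre74], $\lambda_k\ge n'$ exactly when the word has $n'$ disjoint strictly decreasing subsequences of length $k$. Inserting letters preserves this property. Hence $Y=\Pi$ is the worst case, and Lemma A.2 covers it. ∎

*Proof of Theorem 2.1.* In each case we first apply Lemma A.1. Recall that passive linear optics with vacuum ancillas can multiply the amplitude of a coherent state by any known contraction.

**From $\mathsf Q$ to $\mathsf B$.** We hold the coherent state of amplitude $\sqrt nZ$, with $ZZ^\dagger=Y$. Draw an $m\times n'$ matrix $\Gamma$. Except with probability $e^{-cn}$, the matrix $\Gamma/\sqrt n$ is a contraction, and we produce the coherent state of amplitude $Z\Gamma$. The average of this state over $\Gamma$ is $\mathsf B(Y)^{\otimes n'}$.

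**From $\mathsf B$ to $\mathsf Q$.** Here $ZZ^\dagger=Y/(1+Y)$. Heterodyne the $b$-modes of all $n$ copies. Let $A$ be the $m\times n$ matrix of conjugated outcomes. The $a$-modes are left in the coherent state of amplitude $ZA$.

The density of $A$ is proportional to $\exp(\|ZA\|_2^2-\|A\|_2^2)$. So $A$ has the law of $(I-Z^\dagger Z)^{-1/2}\Gamma$, and $AA^\dagger\ge n'I$ except with probability $e^{-cn}$. On this event, multiply on the right by the contraction $\sqrt{n'}A^\dagger(AA^\dagger)^{-1}$. The amplitude becomes $\sqrt{n'}Z$, as required.

**From $\mathsf Q$ to $\mathsf F$.** Append the known coherent state of amplitude $\sqrt nI$, so that the total amplitude is $\sqrt nT_Z$. Count the photons and discard the column index of each. This gives $\mathsf Q(nT_ZT_Z^\dagger)$.

Since $T_Z^\dagger T_Z\ge I$, Lemma B.1(2) produces copies of $\mathsf F(\Pi)$, where $\Pi$ projects onto the range of $T_Z$. The upper left block of $\Pi$ is $ZZ^\dagger/(1+ZZ^\dagger)$. Discard the last $m$ modes.

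**From $\mathsf F$ to $\mathsf Q$.** For $Y<I$, purification gives $\mathsf F(\Pi)^{\otimes n}$ for a projector $\Pi$ with upper left block $Y$. Apply Lemma B.1(1) and thin to the first $m$ coordinates. The channel does not depend on $Y$, so the error bound extends to $Y\le I$ by continuity.

**Optimality.** Take $m=1$ and compare $Y=0$ with $Y=1/n$. In all four cases, as $n\to\infty$, the input fidelity tends to $e^{-1/2}$. At rate $R$ the output fidelity tends to $e^{-R/2}$. Channels cannot decrease fidelity, so $R\le1$. ∎

**Remark B.2 (The threshold is necessary).** Let $Y=\Pi/2$, where $\Pi$ is a uniformly random projector of rank $k=m/2$. Heterodyning one copy of $\mathsf B(Y)$ and normalizing the outcome gives a unit vector $v$ with $\mathbf E\langle v,\Pi v\rangle\to3/5$ as $m\to\infty$.

Now take $N$ qudits in the state $\Pi/k$. On the $\lambda$-block, $\mathbf E\,\Pi^{\otimes N}$ is the product of $(k+c)/(m+c)$ over the contents $c$ of the boxes of $\lambda$. A box added to $\lambda$ has content at most $\lambda_1$. So on that block,
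$$\mathbf E\,\Pi^{\otimes(N+1)}\le\frac{k+\lambda_1}{m+\lambda_1}\,(\mathbf E\,\Pi^{\otimes N})\otimes I.$$
Every measurement that outputs a unit vector $v$ therefore has $\mathbf E\langle v,\Pi v\rangle\le\frac12+\mathbf E\lambda_1/(2m)$.

By [OW16], $\mathbf E\lambda_1\le N/k+2\sqrt N$, so the bound is $\frac12+o(1)$ when $N=o(m^2)$. Hence even one accurate copy of $\mathsf B(Y)$ requires $\Omega(m)$ copies of $\mathsf Q(Y)$.

## C Reversing the conversions

### C.1 Positivity in a box suffices

**Lemma C.1.** *Let $f=gh$, where $f$ and $g$ are functions from the table in Appendix A. Suppose that $h_\tau\ge0$ for all $\tau$ with at most $m$ rows and $\tau_1\le L+L'$. Then a channel independent of $Z$ maps the state $\Psi_f(Z)$ to within trace distance $\sqrt{2\alpha+\beta}$ of the state $\Psi_g(Z)$. Here $\alpha=\Pr[\lambda_1>L]$ in $\Psi_f(Z)$, and $\beta=\Pr[\lambda_1>L']$ in $\Psi_g(Z)$.*

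*Proof.* Define
$$\Phi(Z)=\Psi_g(Z)\otimes\bigoplus_{\tau_1\le L+L'}\sqrt{h_\tau}\,\pi_\tau(Z).$$
Let $\Pi_\nu$ be the isotypic projectors for the action of $\mathrm U(m)$ on the factors $\mathcal V_\mu\otimes\mathcal V_\tau$, where $\mu$ labels the blocks of $\Psi_g$. If $\nu_1\le L+L'$, then (A.1) and (A.2) give
$$\langle\Phi(Z),\Pi_\nu\Phi(Z')\rangle=\sum_{\mu,\tau}c^\nu_{\mu\tau}g_\mu h_\tau\,s_\nu(Z^\dagger Z')=f_\nu s_\nu(Z^\dagger Z').$$
So one isometry maps the $\nu$-component of $\Psi_f(Z)$ to $\Pi_\nu\Phi(Z)$, for all $Z$ and all such $\nu$. The channel tests whether $\nu_1\le L$, applies this isometry if so, and discards the second tensor factor.

Divide all vectors by $\|\Psi_f(Z)\|$. Before the discarding, the successful branch is
$$v=\sum_{\nu_1\le L}\Pi_\nu\Phi(Z),\qquad\|v\|^2=1-\alpha .$$
Let $w$ be the part of $\Phi(Z)$ with $\tau_1\le L$. It is a product vector whose first factor is proportional to $\Psi_g(Z)$. By (A.2), $\langle w,v\rangle=\|v\|^2$.

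The part of $w$ with $\mu_1\le L'$ has squared norm $(1-\beta)\|w\|^2$. By (A.2) again, it is an orthogonal projection of $\sum_{\nu_1\le L+L'}\Pi_\nu\Phi(Z)$, which has norm at most $1$. Hence $\|w\|^2\le1/(1-\beta)$, and
$$\frac{|\langle w,v\rangle|^2}{\|w\|^2}\ge(1-\alpha)^2(1-\beta)\ge1-2\alpha-\beta .$$
This is a lower bound on the squared fidelity of the output with $\Psi_g(Z)$. ∎

### C.2 Positivity by Gauss quadrature

**Lemma C.2.** *Let $k,K$ be positive integers and $t\ge0$. Let $\lambda$ have at most $m$ rows, with $\lambda_1\le K$.*

1. *If $t\ge(\sqrt{k+m}+\sqrt{K+m})^2$, then $\big(e^{tx}(1-x)^k\big)_\lambda\ge0$.*
2. *If $K\le k$ and $t\le(\sqrt{k+m}-\sqrt{K+m})^2$, then $\big(e^{-tx}(1+x)^k\big)_\lambda\ge0$.*

*Proof.* Call the series $h$, and let $h^*(x)=1/h(-x)$. Let $W=\Gamma\Gamma^\dagger$, with $\Gamma$ of size $K\times k$. Put $A=tI-W$ in case 1 and $A=W-tI$ in case 2.

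For small $K\times K$ matrices $T$ we have $\mathbf Ee^{\operatorname{tr}TW}=\det(I-T)^{-k}$. So in both cases $\det h^*(T)=\mathbf Ee^{\operatorname{tr}TA}$.

Expand $e^{\operatorname{tr}TA}=\sum_\mu s_\mu(TA)/H_\mu$, where $H_\mu$ is the product of the hook lengths. The law of $A$ is unitarily invariant, so $\mathbf Es_\mu(TA)=s_\mu(T)\,\mathbf Es_\mu(A)/s_\mu(I_K)$. With (A.1), this gives
$$h_\lambda=h^*_{\lambda'}=\frac{\mathbf E\,s_{\lambda'}(A)}{H_\lambda\,s_{\lambda'}(I_K)}.$$

Put $\ell=\min(k,K)$ and $a=|k-K|$. The nonzero eigenvalues $w_1,\dots,w_\ell$ of $W$ have density proportional to
$$\prod_{i<j}(w_i-w_j)^2\prod_iw_i^ae^{-w_i}.$$
Since $\lambda'_1\le m$, the polynomial $s_{\lambda'}(A)\prod_{i<j}(w_i-w_j)^2$ has degree at most $2\ell-2+m$ in each $w_i$.

Gauss quadrature for the weight $w^ae^{-w}$ with $q=\ell+m$ nodes has positive weights and is exact up to degree $2q-1$. Apply it in every variable. Then $\mathbf Es_{\lambda'}(A)$ is a nonnegative combination of values of $s_{\lambda'}(A)$ at which every $w_i$ is a node.

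The nodes are the zeros of the Laguerre polynomial $L_q^{(a)}$. By the three-term recurrence, they are the squared singular values of a $q\times q$ bidiagonal matrix $J$. Its nonzero entries are $J_{jj}=\sqrt{a+j}$ and $J_{j+1,j}=\sqrt j$.

For a unit vector $v$, let $y=\sum_jj|v_j|^2\le q$. The triangle inequality gives
$$\sqrt{a+y}-\sqrt y\le\|Jv\|\le\sqrt{a+y}+\sqrt y .$$
Both bounds are weakest at $y=q$. Since $\{q,a+q\}=\{k+m,K+m\}$, every node lies between $(\sqrt{k+m}-\sqrt{K+m})^2$ and $(\sqrt{k+m}+\sqrt{K+m})^2$.

Under the stated hypotheses, $A\ge0$ at every quadrature point. In case 2 this uses $K\le k$, which excludes zero eigenvalues of $W$. Schur polynomials are nonnegative on positive semidefinite matrices, so $h_\lambda\ge0$. ∎

Write $\Psi_{\mathsf Q,n}$, $\Psi_{\mathsf B,n}$ and $\Psi_{\mathsf F,n}$ for the vectors belonging to $n$ copies.

**Proposition C.3.** *Fix $r<1$ and let $n\ge Cm$. On the set $ZZ^\dagger\le rI$, there are channels with error $e^{-cn}$ that perform*
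$$\text{(a)}\ \ \Psi_{\mathsf Q,n}(Z)\mapsto\Psi_{\mathsf B,k}(Z),\qquad\text{(b)}\ \ \Psi_{\mathsf F,n}(Z)\mapsto\Psi_{\mathsf Q,k}(Z),$$
*where $k=\lfloor(1-r)^2n/128\rfloor$.*

*Proof.* Take $C$ large enough that $m\le k$.

(a) Put $\eta=(1-r)/4$, so that $k\le\eta^2n/8$. Take $L=\lfloor(r+\eta)n\rfloor$, $L'=\lfloor k/(1-r)\rfloor$ and $K=L+L'$. Then $k+m\le\eta^2n/4$ and $K+m\le(1-2\eta)n$. It follows that $\sqrt{k+m}+\sqrt{K+m}\le\sqrt n$. So Lemma C.2(1) applies to $h=e^{nx}(1-x)^k$.

(b) Take $L=\lfloor5n/8\rfloor$ and $L'=2k$, so that $K=L+L'\le3n/4$. Then
$$(\sqrt{n+m}-\sqrt{K+m})^2\ge\frac{(n/4)^2}{8n}\ge k .$$
So Lemma C.2(2) applies to $h=e^{-kx}(1+x)^n$.

The input and output occupations are at most $r$ and $r/(1-r)$ in (a), and at most $1/2$ and $1$ in (b). In both cases Lemma A.2 gives $\alpha,\beta\le e^{-cn}$. Lemma C.1 finishes the proof. ∎

### C.3 Proof of Theorem 2.2

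We first show that
$$\mathsf Q(X)\to\mathsf Q\Big(\frac X{1-X}\Big)\qquad\text{on }X\le rI.\tag{C.1}$$
Choose $b>1$ with $br<1$. Then
$$\mathsf Q(X)\to\mathsf Q(bX)\to\mathsf B\Big(\frac{bX}{1-bX}\Big)\to\mathsf B\Big(\frac{(b-1)X}{1-bX}\Big)\to\mathsf Q\Big(\frac{(b-1)X}{1-X}\Big).$$
The four steps are rescaling, Proposition C.3(a), pure loss with transmissivity $1-1/b$, and Theorem 2.1. One more rescaling gives (C.1).

Theorem 2.1 and (C.1) now give
$$\mathsf B(Y)\to\mathsf Q\Big(\frac Y{1+Y}\Big)\to\mathsf Q(Y)\quad\text{on }Y\le RI,$$
$$\mathsf Q(Y)\to\mathsf Q\Big(\frac Y{1-Y}\Big)\to\mathsf F(Y)\quad\text{on }Y\le rI .$$
The opposite directions are part of Theorem 2.1. ∎

The equivalence also lets us subtract a known matrix from an unknown one.

**Lemma C.4.** *Fix $R,\kappa>0$. For a known Hermitian $A$ with $\|A\|\le R$, we have $\mathsf Q(Y)\to\mathsf Q(Y+A)$ on the set of $Y\le RI$ with $Y+A\ge\kappa I$.*

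*Proof.* On $Y\le rI$, exchanging particles and holes gives
$$\mathsf Q(Y)\to\mathsf F(Y)\to\mathsf F(I-Y^{\mathsf T})\to\mathsf Q(I-Y^{\mathsf T}).$$
After rescaling, this takes $\mathsf Q(Y)$ to $\mathsf Q(2RI-Y^{\mathsf T})$. Merge with the known state $\mathsf Q(RI-A^{\mathsf T})$ to obtain $\mathsf Q(3RI-(Y+A)^{\mathsf T})$. This matrix is at most $(3R-\kappa)I$, so a second exchange, at scale $3R$, gives $\mathsf Q(Y+A)$. ∎

## D Arbitrary Gaussian states

### D.1 Proof of Theorem 3.1

On two copies, set $a_j=(r_j^{(1)}+ir_j^{(2)})/\sqrt2$ for $j\le2m$. These operators obey the canonical anticommutation relations. In the Gaussian state $\rho\otimes\rho$ they have $\langle a_ja_k\rangle=0$ and $\langle a_k^\dagger a_j\rangle=G_{jk}$. Hence a fixed unitary identifies
$$\rho\otimes\rho\cong\mathsf F(G).\tag{D.1}$$

*Item 1.* Apply $\mathsf F(G)\Rightarrow\mathsf Q(G)$ to $\lfloor n/2\rfloor$ pairs. The state $\mathsf Q(tG)$ holds $\mathrm{Poisson}(tm)$ copies of $G/m$. Poisson concentration gives the stated number.

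For optimality, compare the vacuum with $\cos\theta\,|00\rangle+\sin\theta\,|11\rangle$, with the other modes empty. The overlap of these states is $\cos\theta$. Their two-point matrices are projectors with exactly two nonzero principal angles, both equal to $\theta$. So the two qudit states have fidelity $1-2(1-\cos\theta)/m$.

Take $\theta=n^{-1/2}$ and let $n\to\infty$. The inputs have fidelity tending to $e^{-1/2}$, while $Rnm$ qudits have fidelity tending to $e^{-R}$. Thus $R\le1/2$.

*Item 2.* As in [PS70], the Slater determinant of the range of the isometry $T=\binom{\sqrt G}{\sqrt{I-G}}$ purifies $\mathsf F(G)$. Let $\theta_i$ be the principal angles between the ranges of $T$ and $T'$. By (D.1), $\operatorname{Fid}(\rho,\rho')^2\ge\prod_i\cos\theta_i$. Therefore
$$P(\rho,\rho')^2\le\sum_i\sin^2\theta_i\le\|T-T'\|_2^2=2\|\sqrt G-\sqrt{G'}\|_2^2\le4D(G,G')^2 .$$
The equality uses $I-G=\bar G$. The last step is the inequality $\||A|-|A'|\|_2\le\sqrt2\|A-A'\|_2$ of [AY81].

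*Item 3.* If $\rho$ is pure, then $G$ is a projector of rank $m$, and Lemma B.1(2) applies. If $G\ge\kappa I$, then $G=I-\bar G\le(1-\kappa)I$, and Theorem 2.2 applies. In both cases, finish with (D.1). ∎

### D.2 Proof of Theorem 3.2

Put $K=V_0^{-1/2}$ and $\Lambda=iK\Omega K$. The matrix $\Lambda$ is known, and $\|\Lambda\|\le1$ by the uncertainty relation for $V_0$. Moreover,
$$\bar M-M=\Lambda,\qquad M+\bar M=KVK.\tag{D.2}$$

*Finding a frame.* We use the measurement of [CFG+26, Appendix D] and analyse it in operator norm. Let $\psi$ be a Gaussian purification of $\rho$ on $d=2m$ modes. Draw a centred pure Gaussian state $\hat\psi$ with density proportional to $|\langle\psi|\hat\psi\rangle|^{2n}$ relative to the invariant measure. For $n>4m$, the output of their measurement has the law of the reduced covariance matrix of $\hat\psi$. We take this output as $V_0$.

The covariance matrices of $\psi$ and $\hat\psi$ have relative eigenvalues $e^{\pm2s_i}$. By [CFG+26, Appendix F], the variables $x_i=\tanh^2s_i$ have density proportional to
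$$\prod_i(1-x_i)^{n/2-d-1}\prod_{i<j}|x_i-x_j|.$$
This is the eigenvalue law of $(A+A')^{-1}A$, for independent real $d\times d$ Wishart matrices $A$ and $A'$ with $d+1$ and $n-d-1$ degrees of freedom [Mui82, Theorem 3.3.4].

For $n\ge Cm$ we therefore have $\max_ix_i\le\|A\|/\lambda_{\min}(A')\le1/9$, except with probability $e^{-cn}$. Then $e^{2|s_i|}\le2$ for all $i$. Restricting to the first $m$ modes shows that $V_0$ fits.

*The conversion.* Take two copies of $\rho$ and $2m$ vacuum modes $b_j$. Set
$$a=K(r^{(1)}+ir^{(2)})/\sqrt2+(I-\Lambda)^{1/2}b .$$
Then $[a_j,a_k]=0$ and $[a_j,a_k^\dagger]=\Lambda_{jk}+(I-\Lambda)_{jk}=\delta_{jk}$. So a Gaussian unitary separates these $2m$ modes from the others. They have $\langle a_ja_k\rangle=0$ and $\langle a_k^\dagger a_j\rangle=M_{jk}$, so their state is $\mathsf B(M)$. Since $M\le2I$, Theorem 2.2 completes item 1.

*Item 2.* By continuity we may assume that both states are faithful. Join them by the path $G_s=G+s\Delta$, where $\Delta=G'-G$ is real. Along this path the symmetric logarithmic derivative is quadratic in the $r_j$ [Mon13]. By Wick's theorem, the quantum Fisher information is therefore
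$$\mathcal I_s=\sup_{X\text{ real symmetric}}\frac{(\operatorname{tr}X\Delta)^2}{2\operatorname{tr}(XG_sX\bar G_s)}.$$

Use a real congruence to make $V_s=I$, so that $\bar G_s=I-G_s$. Given $X$, put $H=\bar G_sX+X\bar G_s$. This Hermitian matrix has real part $X$, so $\operatorname{tr}H\Delta=\operatorname{tr}X\Delta$. In an eigenbasis of $G_s$, with eigenvalues $g_j\in[0,1]$,
$$\operatorname{tr}G_sH^2=\tfrac12\sum_{j,k}|X_{jk}|^2(g_j+g_k)(2-g_j-g_k)^2\le2\sum_{j,k}|X_{jk}|^2(g_j+g_k-2g_jg_k).$$
The right side equals $4\operatorname{tr}(XG_sX\bar G_s)$.

Undo the congruence, and put $s_*=\min(s,1-s)$. Since $V_s\ge V_0/2$ and $G_s\ge s_*(G+G')$,
$$\mathcal I_s\le2\sup_{H=H^\dagger}\frac{(\operatorname{tr}H\Delta)^2}{\operatorname{tr}(G_sHV_sH)}\le\frac4{s_*}\sup_{H=H^\dagger}\frac{(\operatorname{tr}H(M'-M))^2}{\operatorname{tr}H^2(M+M')}.$$

Choose $Z,Z'$ that attain $D=D(M,M')$. Then
$$\operatorname{tr}H(M'-M)=\operatorname{Re}\operatorname{tr}\,(Z'+Z)^\dagger H(Z'-Z).$$
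By Cauchy–Schwarz, the last supremum is at most $2D^2$. Hence
$$P(\rho,\rho')\le\tfrac12\int_0^1\sqrt{\mathcal I_s}\,ds\le\sqrt2\,D\int_0^1s_*^{-1/2}ds=4D .$$

*Item 3, pure states.* Choose any known pure state fitted by $V_0$. Change symplectic coordinates so that it becomes the vacuum. Then $V_0\le2I$ and $I/4\le V\le4I$, and thinning gives $\mathsf Q(M)\to\mathsf Q(G)$.

The unknown state is proportional to $\psi_Z=\exp(\frac12\sum Z_{jk}a_j^\dagger a_k^\dagger)|0\rangle$, with $Z$ symmetric and $\|Z\|\le3/5$. The matrix $G$ has rank $m$. Its nonzero eigenvalues are $\cosh2s_j\ge1$, where the $s_j$ are the squeezing parameters. In the basis $(a,a^\dagger)$, the relation $a\psi_Z=Za^\dagger\psi_Z$ shows that $G$ has the same range as $T_Z$.

Lemma B.1(2) therefore produces $\Psi_{\mathsf F,\lfloor n/2\rfloor}(Z)$ from $n$ copies of $\mathsf Q(G)$. Parts (b) and (a) of Proposition C.3 turn this into $\Psi_{\mathsf B,k}(Z)$ with $k=\Omega(n)$. These vectors have the same inner products, $\det(I-Z^\dagger Z')^{-k}$, as the vectors $\psi_Z^{\otimes2k}$. A fixed isometry finishes the conversion.

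*Item 3, mixed states.* The condition $G\ge\kappa V$ says that $(1-2\kappa)V$ is a valid covariance matrix. Spend half the copies on the estimator (A.4). Except with probability $e^{-cn}$, this gives a real matrix $\hat V$ with
$$(1-\kappa/2)V\le\hat V\le(1+\kappa/2)V.$$
Then $V_1=(1-\kappa)\hat V$ is a valid covariance matrix, and $V-V_1\ge\kappa V/2$.

Put $\Sigma=(8/\kappa)K(V-V_1)K$, so that $\Sigma\ge2I$. The matrix $\Sigma-I$ differs from $(16/\kappa)M$ by a known matrix of bounded norm. Lemma C.4 and Theorem 2.1 give
$$\mathsf Q(M)\to\mathsf Q(\Sigma-I)\to\mathsf B(\Sigma-I).$$
Heterodyning the last state yields complex Gaussian vectors of covariance $\Sigma$. A known linear map takes their real parts to independent samples from $\mathcal N(0,(V-V_1)/2)$. Displacing the known state of covariance $V_1$ by such a sample prepares $\rho$. ∎

## E Entropy estimation and certification

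### E.1 Proof of Theorem 4.1

We use two qudit results. First, estimating the entropy $S(\sigma)$ of a $d$-level state to error $\xi$ has sample complexity [CGW26, Wan26]
$$\Theta\Big(\frac{d^2}{\xi\log^2d\,(1+\xi\log^2d)}+\frac{\log^2d}{\xi^2}\Big).\tag{E.1}$$
Second, $N$ copies give an estimate $\hat p$ of the sorted spectrum $p$ that is a probability vector and satisfies $\mathbf E\|\hat p-p\|_2^2\le d/N$ [OW16]. Success probabilities can be amplified by taking medians.

**Upper bound for fermions.** We have
$$S(\rho)=-\operatorname{tr}G\log G=m\big(S(G/m)-\log m\big).$$
Take $\xi=\varepsilon/m$ in (E.1). Since $\varepsilon\ge\log^4m/m$, the cost is $O(m^3/(\varepsilon\log^2m))$ qudits. Theorem 3.1 supplies them from the claimed number of copies.

**Upper bound for bosons.** Centre the state, find a frame, and prepare five batches $\mathsf Q(M)^{\otimes t}$. Here
$$t=\Big\lceil\frac{C_0m^2}{\varepsilon\log^2m}\Big\rceil,\qquad d=2m,\qquad\gamma^2=\frac dt,\qquad s_0=c_0\sqrt{\varepsilon/m},$$
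with $C_0$ large and $c_0$ small. Note that $\gamma^2/s_0\to0$ as $m\to\infty$.

A normal mode of occupation $N$ has entropy $1+\int_0^1\log(N+s)\,ds$. It contributes the factor $(N+s)(N+1-s)$ to $\det(G+is\Omega)$. Therefore
$$S(\rho)=m+\tfrac12\log\det V_0+\int_0^{1/2}\log\det(M+s\Lambda)\,ds .$$
We estimate the integral separately below and above $s_0$.

Apply (A.4) to the first batch and set $M_0=\hat Z\hat Z^\dagger$. With high probability $\|\Gamma\|\le C\sqrt d$. On this event,
$$M_0\le2M+C\gamma^2I,\qquad\big\|(M+s)^{-1/2}(M_0-M)(M+s)^{-1/2}\big\|\le\frac{C\gamma}{\sqrt s}\quad(s\ge\gamma^2).\tag{E.2}$$
We condition on $M_0$.

*The range $s\le s_0$.* The matrix $J=\Lambda+2M_0$ is known. By (D.2) and (E.2), $I/4\le J\le4I$. We have
$$M+s\Lambda=M+sJ-2sM_0,\qquad0\le2sM_0\le Cs_0(M+sJ).$$
So replacing $\Lambda$ by $J$ changes the integral over $[0,s_0]$ by at most $Cds_0^2\le\varepsilon/4$.

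Put $A=J^{-1/2}MJ^{-1/2}$ and $\varphi(x)=x\log x-x$. Then
$$\int_0^{s_0}\log\det(M+sJ)\,ds=s_0\log\det J+\operatorname{tr}\varphi(A+s_0I)-\operatorname{tr}\varphi(A).$$
Thinning and merging turn two batches into $\Omega(t)$ copies of $\mathsf Q(A)$ and of $\mathsf Q(A+s_0I)$.

With $a=\operatorname{tr}A=\Theta(m)$, we have $\operatorname{tr}\varphi(A)=\varphi(a)-aS(A/a)$. The particle count estimates $a$ to within $O(\gamma)$. This causes an error of $O(\gamma\log m)=O(\varepsilon/\sqrt{C_0})$. By (E.1), the $\Omega(tm)$ qudits estimate $S(A/a)$ to within a small multiple of $\varepsilon/m$. The same applies to $A+s_0I$. So this range is estimated to within $\varepsilon/2$.

*The range $s_0\le s\le1/2$.* By (D.2),
$$M+s\Lambda=(1-s)M+s\bar M\ge(M+s)/4.$$
By (E.2), $M_0+s\Lambda\ge(M+s)/8$. Put $W_s=(M_0+s\Lambda)^{-1/2}$ and $E_s=W_s(M-M_0)W_s$. Then $\|E_s\|\le C\gamma/\sqrt s\le1/2$, and
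$$\log\det(M+s\Lambda)=\log\det(M_0+s\Lambda)+\operatorname{tr}E_s-\tfrac12\operatorname{tr}E_s^2+O(d\gamma^3s^{-3/2}).$$

The last two batches give independent unbiased estimates $M_i=\hat Z_i\hat Z_i^\dagger-\gamma^2I$ of $M$, for $i=1,2$. For Hermitian $H$, a direct Gaussian computation gives
$$\operatorname{Var}(\operatorname{tr}HM_i)=\frac{2\operatorname{tr}H^2M+\gamma^2\operatorname{tr}H^2}t .$$
Let $E_s^{(i)}=W_s(M_i-M_0)W_s$. We have $\|W_s\|^2\le8/s$ and $W_s(M+\gamma^2)W_s\le8I$, so
$$\operatorname{Var}(\operatorname{tr}HE_s^{(i)})\le\frac{C\|H\|_2^2}{ts}.$$
Summing over an orthonormal basis of Hermitian matrices gives $\mathbf E\|E_s^{(i)}\|_2^2\le Cd$.

It follows that $\operatorname{tr}E_s^{(1)}-\frac12\operatorname{tr}E_s^{(1)}E_s^{(2)}$ is an unbiased estimate of $\operatorname{tr}E_s-\frac12\operatorname{tr}E_s^2$. Its standard deviation is at most $C\gamma/\sqrt s$.

Now integrate over $s$. By Minkowski's inequality the standard deviation is $O(\gamma)=o(\varepsilon)$. The remainder contributes
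$$O(d\gamma^3/\sqrt{s_0})=O\big(\varepsilon\,(\varepsilon/m)^{1/4}\log^3m\big)=o(\varepsilon).$$
This proves the upper bound.

**Lower bound.** Suppose that $n$ Gaussian copies suffice. Let $\sigma$ be an arbitrary $m$-level state, and put $w=\varepsilon\log^2m$.

By Theorem 2.1, $O((n+m)w+1)$ copies of $\sigma$ simulate $O(n)$ copies of $\mathsf B(w\sigma)$, or of $\mathsf F(w\sigma/(1+w\sigma))$, with small constant error. No bound on $w\sigma$ is needed. The entropy of the simulated state is
$$wS(\sigma)-w\log w+w+\operatorname{tr}u(w\sigma),$$
where $u(0)=0$ and
$$u'(x)=\log(1+x)\ \ \text{for bosons},\qquad u'(x)=\big(1-(1+x)^{-2}\big)\log x\ \ \text{for fermions}.$$

In both cases $|u'(x)|\le C\sqrt x$. By Cauchy–Schwarz, any probability vectors $p$ and $\hat p$ satisfy
$$\Big|\sum_iu(wp_i)-\sum_iu(w\hat p_i)\Big|\le2Cw^{3/2}\|p-\hat p\|_2 .$$
So $O(mw^3/\varepsilon^2)=O(m\log^6m)$ further copies estimate $\operatorname{tr}u(w\sigma)$ to within $\varepsilon$.

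Together these give $S(\sigma)$ to within $2\varepsilon/w=2/\log^2m$. By (E.1), that requires $\Omega(m^2)$ copies. Hence $(n+m)w=\Omega(m^2)$, and $n=\Omega(m^2/(\varepsilon\log^2m))$. ∎

### E.2 Proof of Theorem 4.2

For a known $d$-level state $\sigma_0$, $O(d/\xi)$ copies of $\sigma$ distinguish $\sigma=\sigma_0$ from $\operatorname{Fid}(\sigma,\sigma_0)\le1-\xi$ [BOW19]. Recall that $D^2=2(1-\operatorname{Fid})$ on states.

**Upper bound for fermions.** If $P(\rho,\rho_0)\ge\varepsilon$, then Theorem 3.1(2) gives $D(G/m,G_0/m)^2\ge\varepsilon^2/(4m)$. The qudit test thus needs $O(m^2/\varepsilon^2)$ qudits. Theorem 3.1(1) supplies them from $O(m/\varepsilon^2)$ copies.

**Upper bound for bosons.** Displace so that $\rho_0$ is centred, and use its covariance matrix $V_0$ as the frame. Let $\mu$ be the mean of $\rho$. Beam splitters produce copies of mean $0$ and copies of mean $\sqrt2\mu$. The generaldyne measurement with seed $V_0$ turns them into normal samples of covariance $(V+V_0)/2$ [CFG+26, Appendix D].

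With $O(m)$ centred samples, the empirical covariance lets us accept when $V=V_0$ and reject when $V_0$ does not fit. If $V_0$ fits, then $O(m/\varepsilon^2)$ samples estimate $K\mu$ to within a small multiple of $\varepsilon$. Displacing $\rho_0$ by $\mu$ moves it by $O(\|K\mu\|)$ in purified distance. By the triangle inequality, it remains to detect centred states, fitted by $V_0$, at distance at least $\varepsilon/2$ from $\rho_0$.

Let $M_0$ be the matrix $M$ of $\rho_0$. For the remaining states, Theorem 3.2(2) gives $D(M,M_0)\ge\varepsilon/8$. Merge $\mathsf Q(M)$ with particles of known intensity $m$ in one extra level. This yields $\Omega(nm)$ copies of
$$\sigma=(M\oplus m)/a,\qquad a=m+\operatorname{tr}M\le3m .$$
Define $\sigma_0$ and $a_0$ likewise. The extra level gives $|\sqrt{m/a}-\sqrt{m/a_0}|\le D(\sigma,\sigma_0)$. Hence
$$D(M,M_0)\le\sqrt a\,D(\sigma,\sigma_0)+|\sqrt a-\sqrt{a_0}|\le5\sqrt m\,D(\sigma,\sigma_0).$$
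The qudit test again needs $O(m^2/\varepsilon^2)$ qudits, so $n=O(m/\varepsilon^2)$ suffices.

**Lower bound.** We may take $m$ even, leaving one mode empty otherwise. Distinguishing $I/m$ from states $\sigma$ whose eigenvalues are $(1\pm\xi)/m$, each with multiplicity $m/2$, requires $\Omega(m/\xi^2)$ copies [OW15].

Consider $\mathsf B(\sigma/2)$ or $\mathsf F(\sigma/2)$. The probability that the $m/2$ more occupied modes are all empty is, respectively,
$$\Big(1+\frac{1+\xi}{2m}\Big)^{-m/2}\qquad\text{or}\qquad\Big(1-\frac{1+\xi}{2m}\Big)^{m/2}.$$
Each differs by $\Omega(\xi)$ from its value at $\xi=0$. So for $\xi=C\varepsilon$, the Gaussian state is $\varepsilon$-far in trace distance from the one belonging to $\sigma=I/m$.

By Theorem 2.2, a Gaussian test on $n$ copies yields a qudit test on $O(n+m)$ copies. Thus $n+m=\Omega(m/\varepsilon^2)$, which gives the claim for small $\varepsilon$. ∎
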